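\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hth}{\hat\theta}
\newcommand{\hla}{\hat\lambda}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\done}{\hfill$\square$}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Asymptotic Normality for Data Fusion by Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Wu, Fu and Wang (2012) estimate a parameter shared by two samples by adding the parametric log likelihood of one sample to the log empirical likelihood of the other. Their main theorem states that the estimator and its Lagrange multiplier are asymptotically normal. We derive both limits from two elementary inequalities for the empirical likelihood weights. The only probabilistic limit theorems used are the law of large numbers and the central limit theorem. Counterexamples show that the printed statement needs repair: the expected derivative of the estimating function must be read as the derivative of its expectation, and a remainder must be controlled at the estimator. We prove this control for monotone estimating functions, including that of the median, with no further assumption, and for differentiable ones under an integrable Lipschitz bound.
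\end{abstract}

\begin{keyword}
Asymptotic normality; Data fusion; Empirical likelihood; Estimating equations
\end{keyword}

\end{frontmatter}

\section{Introduction}

When observations from the population of interest are scarce, a cheaper sample from another population with the same center can sharpen the inference. Wang, Wu, Fu and Wang (2012), henceforth WWFW, use such a sample without modeling it. They multiply the likelihood of the first sample by the empirical likelihood (Owen, 1988) of the second and maximize the product. Their main result, Theorem 2, gives normal limits for the maximizer and for the associated Lagrange multiplier. This article gives a short proof of these limits.

The classical argument proceeds through the multiplier. One shows that the origin lies inside the convex hull of the estimating functions, bounds the multiplier, and locates the maximizer. One then expands two coupled score equations and inverts a partitioned matrix. See Qin and Lawless (1994) and Owen (2001), whom WWFW follow, and Qin (2000) for an earlier combination of the two kinds of likelihood.

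Later work replaces the score equations by a quadratic approximation of the criterion; see Molanes L\'opez, Van Keilegom and Veraverbeke (2009), Parente and Smith (2011) and Peng and Schick (2018). The closest treatment is that of Hjort, McKeague and Van Keilegom (2018), who combine the two likelihoods on a single sample. Building on their dual argument of 2009, they bound the multiplier and approximate the criterion uniformly on compact sets of local parameters. They then prove consistency, and obtain the rate and the limit from two theorems of Sherman (1993). A deterministic form of the quadratic approximation is given by Peng and Schick (2013), through a convex hull lemma and a bound on the multiplier.

Our proof works with the weights and leaves the multiplier to the end. A single least squares fit bounds the log empirical likelihood on both sides, and shows at the same time that the constraints can be met. Since the log empirical likelihood is nonpositive, a comparison with the true parameter gives consistency and keeps the optimal weights at a bounded Euclidean distance from equal weights. The constraint equation then gives both the rate and the multiplier by the Cauchy--Schwarz inequality. The proof needs no convex hull lemma, preliminary bound on the multiplier, convergence of processes, general theorem on $M$-estimators or partitioned inverse.

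The ingredients have precedents, and our contribution is the way they are combined. The least squares weights are those of Euclidean likelihood (Owen, 2001), and our upper bound is weak duality. Duchi, Glynn and Namkoong (2021) and Namkoong (2026) also argue directly with the weights and compare a divergence with Euclidean distance. Newey and Smith (2004) bound the sample moment at the estimator by a comparison with the true parameter. Our remainder condition and the completion of the square are in the manner of Huber (1967) and Pakes and Pollard (1989), and the use of a finite net goes back to Le Cam.

The theorem of WWFW is false as printed, so it cannot be proved verbatim. We keep both of its conclusions, in every dimension and for every limiting sampling fraction, and make three repairs. The statement fails if any one of them is omitted.
\begin{enumerate}
\item The neighborhood over which one maximizes must be wider than the radius $n^{-1/2}$ of their Theorem 1. Otherwise the normalized error lies in the unit ball and has no nondegenerate normal limit.
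\item The expected derivative of the estimating function is replaced by the derivative of its expectation. The two agree in the usual smooth case, but not for the median (Section \ref{s:median}).
\item Their differentiability assumption is replaced by condition (A4) below, which says that a linearization remainder is negligible at the estimator. Their proof discards such remainders without justification, and even infinite differentiability does not suffice (Section \ref{s:smooth}). Proposition \ref{p:check} proves (A4) in the monotone case and in the usual smooth case.
\end{enumerate}

Section \ref{s:method} describes the method and states the results. Section \ref{s:examples} contains the examples, and Section \ref{s:disc} some closing remarks.

\section{Methodology}\label{s:method}

Let $x_1,\ldots,x_{n_1}$ be i.i.d.\ copies of $X$ with density $f(x,\theta_0)$, where $\theta_0$ is an interior point of a parameter set in $\R^p$. Independently, let $y_1,\ldots,y_{n_2}$ be i.i.d.\ copies of $Y$, and let $g(y,\theta)$ be a jointly measurable estimating function with values in $\R^r$. Both sample sizes tend to infinity, and $n=n_1+n_2$. Sums and maxima over $i$ without limits run from $1$ to $n_2$.

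The criterion of WWFW is $\ell=\ell_1+\ell_2$, where $\ell_1(\theta)=\sum_{i=1}^{n_1}\log f(x_i,\theta)$ and
\[
\ell_2(\theta)=\max\Big\{\sum\log w_i:\ w_i>0,\ \sum w_i=n_2,\ \sum w_i\,g(y_i,\theta)=0\Big\}.
\]
We put $\ell_2(\theta)=-\infty$ if no weights are feasible. Otherwise the maximum is attained, since the superlevel sets are compact. Lagrange's rule gives $1/w_i=\mu+\lambda^Tg(y_i,\theta)$, and multiplying by $w_i$ and summing shows that $\mu=1$. Thus the optimal weights satisfy
\begin{equation}\label{e:lagrange}
1-w_i=w_i\,g(y_i,\theta)^T\lambda .
\end{equation}

The following assumptions are those of WWFW. Condition (A0) lists what we use of the regularity conditions that they take from Shao (2003). In (A1) they require $\Psi$ to be positive definite, which is more than we need.
\begin{description}
\item[(A0)] Near $\theta_0$, $\log f(x,\theta)$ is twice continuously differentiable in $\theta$, and its Hessian $H(x,\theta)$ is bounded by a function of $x$ with finite expectation. At $\theta_0$ the score has mean zero and covariance $I=-EH(X,\theta_0)>0$.
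\item[(A1)] $Eg(Y,\theta)=\Psi(\theta-\theta_0)+o(\|\theta-\theta_0\|)$, where $\Psi$ has rank $p$.
\item[(A2)] $\zeta(\theta)=E\|g(Y,\theta)-g(Y,\theta_0)\|^2\to0$ as $\theta\to\theta_0$.
\item[(A3)] $\Phi=E[g(Y,\theta_0)g(Y,\theta_0)^T]$ is finite and positive definite.
\end{description}

Let $B$ be a small closed ball centered at $\theta_0$. Its radius, fixed in the proof of Theorem \ref{t:cons}, depends only on the parametric model. By $\hth$ we mean any estimator such that $P(\hth\in B)\to1$ and
\begin{equation}\label{e:max}
\ell(\hth)\geq\ell(\theta_0+h/\sqrt n)-o_p(1)\qquad\text{for each fixed }h\in\R^p .
\end{equation}
This covers exact and approximate maximizers over $B$, or over shrinking balls of radius $K_n/\sqrt n$ with $K_n\to\infty$. It also covers the global maximizer whenever that is consistent. We write $\hat w_i$ and $\hla$ for the optimal weights and the multiplier at $\hth$.

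The first result gives consistency, with no condition on $n_1/n_2$. The proofs are in the Appendix.

\begin{thm}\label{t:cons}
Under (A0)--(A3), $\hth-\theta_0=O_p(n_1^{-1/2})$ and $\ell_2(\hth)=O_p(1)$.
\end{thm}

For a possibly random sequence $\theta_n$, put
\[
v=\sqrt{n_2}\,(\theta_n-\theta_0),\qquad e_i=\{g(y_i,\theta_n)-g(y_i,\theta_0)\}/\sqrt{n_2}.
\]
The sample form of (A1) and (A2) is
\begin{equation}\label{e:lin}
\Big\|\sum e_i-\Psi v\Big\|+\Big(\sum\|e_i\|^2\Big)^{1/2}=o_p(1+\|v\|).
\end{equation}
For every nonrandom $\theta_n\to\theta_0$ this follows from (A1), (A2) and Markov's inequality, because
\begin{equation}\label{e:moments}
E\sum e_i=\Psi v+o(\|v\|),\qquad
E\Big\|\sum(e_i-Ee_i)\Big\|^2\leq E\sum\|e_i\|^2=\zeta(\theta_n).
\end{equation}
We need it at just one random point.
\begin{description}
\item[(A4)] Relation (\ref{e:lin}) holds for $\theta_n=\hth$.
\end{description}

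The main theorem gives the limits of the estimator and the multiplier.

\begin{thm}\label{t:main}
Assume (A0)--(A4) and $n_1/n\to b\in[0,1]$. Put
\[
S_0=bI+(1-b)\Psi^T\Phi^{-1}\Psi,\qquad C=\Phi^{-1}\Psi S_0^{-1}\Psi^T\Phi^{-1}.
\]
Then
\[
\sqrt n\,(\hth-\theta_0)\tod N(0,S_1),\qquad S_1=S_0^{-1}.
\]
If $b<1$, then also
\[
\sqrt n\,\hla\tod N(0,S_2),\qquad S_2=(1-b)^{-1}\Phi^{-1}-C .
\]
The convergence is joint, and the two limits are independent.
\end{thm}

These are the covariance matrices of WWFW, with $\Psi$ in place of $E(\partial g/\partial\theta^T)$. Indeed, their $S_1$ is $S_0^{-1}S_0S_0^{-1}$. Their $S_2$, which is defined only for $b<1$, is the sum of the two terms
\begin{align*}
b\,\Phi^{-1}\Psi S_0^{-1}IS_0^{-1}\Psi^T\Phi^{-1}&=C-(1-b)C\Phi C,\\
\{(1-b)C-\Phi^{-1}\}\,\Phi\,\Big\{C-\frac{\Phi^{-1}}{1-b}\Big\}&=(1-b)C\Phi C-2C+\frac{\Phi^{-1}}{1-b}.
\end{align*}

The same proof gives the limit of the likelihood ratio statistic.

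\begin{thm}\label{t:wilks}
Under the assumptions of Theorem \ref{t:main}, $2\{\ell(\hth)-\ell(\theta_0)\}\tod\chi^2_p$.
\end{thm}

We next give two kinds of estimating functions for which (A4) is automatic.

\begin{prop}\label{p:check}
Assume (A0)--(A3). In each of the following cases, (\ref{e:lin}) holds whenever $\theta_n\to\theta_0$ in probability. In particular, (A4) holds.
\begin{enumerate}
\item[(a)] For almost every $y$, $g(y,\cdot)$ has a derivative $\dot g(y)$ at $\theta_0$, and
\[
\|g(y,\theta)-g(y,\theta_0)\|\leq M(y)\|\theta-\theta_0\|
\]
on a fixed neighborhood of $\theta_0$, where $EM(Y)<\infty$. In this case $\Psi=E\dot g(Y)$.
\item[(b)] The parameter and $g$ are scalar, and $g$ is nondecreasing in $\theta$. More generally, each coordinate of $g$ has the form $G_j(y,m_j(\theta))$, where $m_j$ is real valued and differentiable at $\theta_0$, and $G_j$ is nondecreasing in its second argument and satisfies (A1) and (A2) at $m_j(\theta_0)$.
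\end{enumerate}
\end{prop}

Case (a) asks less than the smoothness conditions of Qin and Lawless (1994), and in this case the covariance formulas of WWFW hold exactly as printed. Case (b) includes their median function $\mathbf 1\{y\leq m(\theta)\}-1/2$, when the distribution function of $Y$ has a positive derivative at its median $m(\theta_0)$. Subject to (A1), it also includes their smoothed version with a nonnegative kernel and a fixed bandwidth.

\section{Examples}\label{s:examples}

In the first two examples $f$ is the $N(\theta,1)$ density and $\theta_0=0$.

\subsection{Data Fusion with the Median Constraint}\label{s:median}

Let $Y\sim N(0,1)$, $g(y,\theta)=\mathbf 1\{y\leq\theta\}-1/2$ and $0<b<1$. Then $\Psi=(2\pi)^{-1/2}$ and $\Phi=1/4$. By Theorem \ref{t:main} and Proposition \ref{p:check}(b), the limiting variance of $\sqrt n\,\hth$ is
\[
\{b+2(1-b)/\pi\}^{-1}.
\]
The smoothness assumption of WWFW is that $\partial g/\partial\theta$ exists and is continuous outside a set of probability zero. It holds here, with $\partial g/\partial\theta=0$. Their printed formula therefore gives the incorrect value $1/b$, the variance obtained by ignoring the second sample.

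\subsection{A Smooth Estimating Function}\label{s:smooth}

This example shows that (A4) cannot be dropped, even when $g$ is infinitely differentiable and $\Psi=E(\partial g/\partial\theta)$. Let $n_1=n_2=N$ and let $Y$ be uniform on $(-1,1)\setminus\{0\}$. Choose a smooth $\varphi:\R\to[-1,1]$ that vanishes outside $(-1/2,1/2)$ and takes both values $\pm1$. Put
\[
g(y,\theta)=\theta-y+y^{-2}\varphi\{(\theta-y)/y^6\}.
\]
The last term is a spike that vanishes unless $\theta$ lies in the interval $J(y)=[y-y^6/2,\,y+y^6/2]$. If $\theta\in J(y)$, then
\begin{equation}\label{e:window}
\tfrac23|\theta|\leq|y|\leq2|\theta|,\qquad|\theta-y|\leq32\theta^6 .
\end{equation}
For fixed $\theta$, the spike thus has size $O(\theta^{-2})$ and is nonzero with probability $O(\theta^6)$. Hence $Eg(Y,\theta)=\theta+O(\theta^4)$ and $\zeta(\theta)=O(\theta^2)$. Also $\Phi=1/3$ and $\partial g(y,0)/\partial\theta=1=\Psi$. All the assumptions of WWFW hold, and their formula gives the variance $S_1=1/2$.

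Let $y_j$ be the observation nearest to $\bar x$. By independence, $y_j-\bar x=O_p(N^{-1})$, and so $y_j=O_p(N^{-1/2})$. By (\ref{e:window}), $J(y_i)$ can meet $J(y_j)$ only if $|y_i-y_j|\leq64(3y_j/2)^6=O_p(N^{-3})$. But the probability that some two observations lie within $N^{-5/2}$ of each other is at most $N^{-1/2}$. So, with probability tending to one,
\[
\sum g(y_i,\theta)=N(\theta-\bar y)+y_j^{-2}\varphi\{(\theta-y_j)/y_j^6\}\qquad\text{for all }\theta\in J(y_j).
\]
The first term is $O_p(N^{1/2})$ uniformly on $J(y_j)$. The second takes both values $\pm y_j^{-2}$, and $N^{1/2}y_j^2=o_p(1)$. With probability tending to one the sum therefore vanishes at some $\theta'\in J(y_j)$, and then $\ell_2(\theta')=0$.

Now $\ell_2\leq0$, and $\ell_1(\theta)$ is a constant minus $N(\theta-\bar x)^2/2$. Hence a maximizer of $\ell$ satisfies $|\hth-\bar x|\leq|\theta'-\bar x|=O_p(N^{-1})$. It follows that $\sqrt n\,\hth\tod N(0,2)$, and not $N(0,1/2)$. This applies to the global maximizer and to the maximizer over any of the balls mentioned after (\ref{e:max}).

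\subsection{Confidence Regions}

By Theorem \ref{t:wilks}, likelihood ratio regions are calibrated by $\chi^2_p$. Theorem 3 of WWFW gives a different limit. In case (a) of Proposition \ref{p:check}, their quadratic form equals $\xi^TS_0\xi+2(1-b)\eta^T\Psi\xi$, where $\xi$ and $\eta$ are the two independent normal limits of Theorem \ref{t:main}. For $0<b<1$ both are nondegenerate, so this form is negative with positive probability and cannot be the limit of a nonnegative statistic. The second term cancels once the mixed derivative in $\theta$ and $\lambda$ is included in their Taylor expansion.

\section{Discussions}\label{s:disc}

The proof is short because one bound, $\ell_2(\hth)=O_p(1)$, does several jobs. It comes from the inequality that proves consistency, it controls the weights, and through the weights it controls the second sample's estimating equation and the multiplier. Each sample supplies its own rate of convergence, so unbalanced sample sizes need no separate treatment.

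Condition (A4) is sufficient and cannot be omitted, but we do not claim that it is necessary. As in the three theorems of WWFW, the function $g$ does not change with $n$. Their remark on shrinking bandwidths is not treated here.

\section*{Appendix: Proofs}

Relations between random quantities are asserted on events whose probability tends to one. For a given $\theta$, write
\[
a_i=g(y_i,\theta)/\sqrt{n_2},\qquad z=\sum a_i,\qquad A=\sum a_ia_i^T .
\]
A hat denotes the value at $\hth$, and $Z$ denotes the value of $z$ at $\theta_0$. Put $U=\nabla\ell_1(\theta_0)/\sqrt{n_1}$. The vectors $U$ and $Z$ are independent and centered, with covariances $I$ and $\Phi$. By the central limit theorem they are jointly asymptotically normal.

\subsection*{Two inequalities}

\begin{lem}\label{l:two}
(i) Suppose that $A$ is invertible and that the numbers $c_i=a_i^TA^{-1}z$ lie in $(-1,1)$. Then
\begin{equation}\label{e:sandwich}
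\sum\{c_i+\log(1-c_i)\}\ \leq\ \ell_2(\theta)\ \leq\ -\sum\log(1+c_i).
\end{equation}
(ii) If $\ell_2(\theta)$ is finite and $d=\{\sum(w_i-1)^2\}^{1/2}$ for the optimal weights, then
\[
-\ell_2(\theta)\geq\frac{d^2}{2(1+d)} .
\]
In particular, $\ell_2\leq0$ everywhere.
\end{lem}

\noindent\emph{Proof.} (i) We have $\sum(1-c_i)a_i=z-AA^{-1}z=0$. So the weights $(1-c_i)/(1-\bar c)$ are feasible, where $\bar c$ is the mean of the $c_i$. Since $-\log(1-\bar c)\geq\bar c$, they give the lower bound. For any feasible weights, $\sum w_ic_i=0$. The positive numbers $w_i(1+c_i)$ therefore have arithmetic mean one, and their product is at most one. This is the upper bound.

(ii) For $t>-1$,
\[
t-\log(1+t)=\int_0^t\frac{s\,ds}{1+s}\geq\frac{t^2}{2(1+|t|)} .
\]
Sum this over $t=w_i-1$, using $\sum(w_i-1)=0$ and $|w_i-1|\leq d$. \done

\medskip
Suppose that a possibly random $\theta$ satisfies
\begin{equation}\label{e:three}
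z=O_p(1),\qquad A=\Phi+o_p(1),\qquad\max\|a_i\|=o_p(1).
\end{equation}
Then $\max|c_i|=o_p(1)$. Moreover $\sum c_i=\sum c_i^2=q$, where $q=z^TA^{-1}z=O_p(1)$. Expanding the logarithms shows that both bounds in (\ref{e:sandwich}) are $-q/2+O(q\max|c_i|)$. Hence (\ref{e:three}) implies
\begin{equation}\label{e:el}
\ell_2(\theta)=-\tfrac12z^T\Phi^{-1}z+o_p(1).
\end{equation}
In particular, (\ref{e:three}) and (\ref{e:el}) hold at $\theta_0$, by the law of large numbers and the bound
\[
P(\max\|a_i\|>\ep)\leq\ep^{-2}E\big[\|g(Y,\theta_0)\|^2\,\mathbf 1\{\|g(Y,\theta_0)\|>\ep\sqrt{n_2}\}\big]\to0 .
\]

\subsection*{Proof of Theorem \ref{t:cons}}

Let $\omega(\delta)=E\sup_{\|\theta-\theta_0\|\leq\delta}\|H(X,\theta)-H(X,\theta_0)\|$. By dominated convergence, $\omega(\delta)\to0$ as $\delta\to0$. Put $u=\sqrt{n_1}(\theta-\theta_0)$. For each small $\delta$, Taylor's formula and the law of large numbers give
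\begin{equation}\label{e:par}
\big|\ell_1(\theta)-\ell_1(\theta_0)-u^TU+\tfrac12u^TIu\big|\leq\{\omega(\delta)+o_p(1)\}\|u\|^2
\end{equation}
for all $\|\theta-\theta_0\|\leq\delta$, where the $o_p(1)$ term does not depend on $\theta$. Let $8\sigma$ be the smallest eigenvalue of $I$, and choose the radius $\delta$ of $B$ so that $\omega(\delta)\leq\sigma$. Then, on $B$,
\[
\ell_1(\theta)-\ell_1(\theta_0)\leq\|u\|\,\|U\|-2\sigma\|u\|^2\leq\frac{\|U\|^2}{4\sigma}-\sigma\|u\|^2 .
\]
Together with (\ref{e:max}) for $h=0$, this yields
\[
\sigma n_1\|\hth-\theta_0\|^2+\{-\ell_2(\hth)\}\leq\frac{\|U\|^2}{4\sigma}-\ell_2(\theta_0)+o_p(1)=O_p(1).
\]
Both terms on the left are nonnegative, so both are $O_p(1)$. \done

\subsection*{Proof of Theorem \ref{t:main}}

Theorem \ref{t:cons} and Lemma \ref{l:two}(ii) give $\hat d=O_p(1)$. The constraint $\sum\hat w_i\hat a_i=0$ can be written as
\begin{equation}\label{e:key}
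\hat z=\sum(1-\hat w_i)\hat a_i .
\end{equation}

\emph{The rate.} By (\ref{e:key}), the Cauchy--Schwarz inequality and (A4),
\[
\|\hat z\|\leq\hat d\,\Big(\sum\|\hat a_i\|^2\Big)^{1/2}\leq O_p(1)+o_p(\|\hat v\|),
\qquad\hat z=Z+\Psi\hat v+o_p(1+\|\hat v\|).
\]
As $\Psi$ has rank $p$, it follows that $\hat v=\sqrt{n_2}(\hth-\theta_0)=O_p(1)$. With Theorem \ref{t:cons}, this gives $\hat h:=\sqrt n(\hth-\theta_0)=O_p(1)$.

\medskip
\emph{The estimator.} Put
\[
D=\sqrt{1-b}\;\Psi,\qquad h^*=S_0^{-1}\big(\sqrt b\,U-D^T\Phi^{-1}Z\big),\qquad\|h\|_0^2=h^TS_0h,
\]
and note that $S_0=bI+D^T\Phi^{-1}D>0$. Let $\theta=\theta_0+h/\sqrt n$, where $h$ is either a fixed vector or $\hat h$. In both cases (\ref{e:lin}) holds with $v=O_p(1)$, so
\[
z=Z+Dh+o_p(1),\qquad\sum\|e_i\|^2=o_p(1).
\]
By the triangle and Cauchy--Schwarz inequalities, (\ref{e:three}) passes from $\theta_0$ to $\theta$. We now use (\ref{e:el}) at $\theta$ and at $\theta_0$, and (\ref{e:par}) with $\delta$ arbitrarily small. This gives
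\begin{align}
\ell(\theta)-\ell(\theta_0)
&=\sqrt b\,h^TU-\tfrac b2h^TIh-h^TD^T\Phi^{-1}Z-\tfrac12h^TD^T\Phi^{-1}Dh+o_p(1)\nonumber\\
&=\tfrac12\|h^*\|_0^2-\tfrac12\|h-h^*\|_0^2+o_p(1).\label{e:square}
\end{align}
By (\ref{e:max}), for each finite set $F\subset\R^p$,
\[
\|\hat h-h^*\|_0^2\leq\min_{h\in F}\|h-h^*\|_0^2+o_p(1).
\]
Let $\ep>0$. Since $h^*=O_p(1)$, taking for $F$ a fine net of a large ball makes the minimum less than $\ep$ with probability at least $1-\ep$, for all $n$. Hence $\hat h=h^*+o_p(1)$.

\medskip
\emph{The multiplier.} Substituting (\ref{e:lagrange}) into (\ref{e:key}) gives the exact equation
\[
\hat z=\Big(\sum\hat w_i\hat a_i\hat a_i^T\Big)\sqrt{n_2}\,\hla .
\]
By the Cauchy--Schwarz inequality, the matrix differs from $\hat A=\Phi+o_p(1)$ by at most $\hat d\,\max\|\hat a_i\|\,(\sum\|\hat a_i\|^2)^{1/2}=o_p(1)$. Hence
\[
\sqrt{n_2}\,\hla=\Phi^{-1}(Z+Dh^*)+o_p(1).
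\]

\emph{The limit.} The pair $(h^*,Z+Dh^*)$ is a fixed linear function of $(U,Z)$, so it is asymptotically normal. The definition of $h^*$ gives $\cov(h^*)=S_0^{-1}$ and $\cov(Z,h^*)=-DS_0^{-1}$. Thus $Z+Dh^*$ is uncorrelated with $h^*$ and has covariance $\Phi-DS_0^{-1}D^T$. The limiting covariance of $\sqrt{n_2}\,\hla$ is therefore $\Phi^{-1}-(1-b)C$. When $b<1$, division by $\lim n_2/n=1-b$ gives $S_2$. \done

\subsection*{Proof of Theorem \ref{t:wilks}}

By (\ref{e:square}) with $h=\hat h$, the statistic is $h^{*T}S_0h^*+o_p(1)$, and $h^*\tod N(0,S_0^{-1})$. \done

\subsection*{Proof of Proposition \ref{p:check}}

(a) Put
\[
\rho_\delta(y)=\sup_{0<\|\theta-\theta_0\|\leq\delta}
\frac{\|g(y,\theta)-g(y,\theta_0)-\dot g(y)(\theta-\theta_0)\|}{\|\theta-\theta_0\|}\leq2M(y).
\]
Dominated convergence gives $E\rho_\delta(Y)\to0$ as $\delta\to0$, and hence $\Psi=E\dot g(Y)$. On the event $\|\theta_n-\theta_0\|\leq\delta$, the law of large numbers gives
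\[
\Big\|\sum e_i-\Psi v\Big\|\leq\{E\rho_\delta(Y)+o_p(1)\}\|v\| .
\]
Also $\max M(y_i)=o_p(n_2)$, because $EM(Y)<\infty$. Therefore
\[
\sum\|e_i\|^2\leq\|v\|^2\,\frac{\max M(y_i)}{n_2}\,\frac{\sum M(y_i)}{n_2}=o_p(\|v\|^2).
\]
Since $\delta$ is arbitrary, (\ref{e:lin}) follows.

\medskip
(b) Relation (\ref{e:lin}) can be checked one coordinate at a time, and
\[
\sqrt{n_2}\,\{m_j(\theta_n)-m_j(\theta_0)\}=\nabla m_j(\theta_0)^Tv+o_p(\|v\|).
\]
By the chain rule, it is thus enough to treat the scalar case. Choose nonrandom $\delta_n\to0$ with $P(|\theta_n-\theta_0|\leq\delta_n)\to1$. Fix $\ep>0$, and let $\Gamma$ be the set of integer multiples of $\ep$ of absolute value at most $\sqrt{n_2}\,\delta_n+\ep$. Regard $T=\sum e_i$ and $Q=\sum e_i^2$ as functions of $v$. By (\ref{e:moments}) and (A2),
\[
E\sum_{v\in\Gamma}\frac{\{T(v)-ET(v)\}^2+Q(v)}{(1+|v|)^2}
\leq2\max_{v\in\Gamma}\zeta\Big(\theta_0+\frac v{\sqrt{n_2}}\Big)\sum_{k\in\mathbb Z}\frac1{(1+|k|\ep)^2}\to0 .
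\]
With (A1), this shows that (\ref{e:lin}) holds uniformly on $\Gamma$. Between two neighboring points of $\Gamma$, monotonicity places $T$ between its values at those points, and bounds $Q$ by its value at the one farther from zero. The left side of (\ref{e:lin}) at $\theta_n$ is therefore at most $|\Psi|\ep+o_p(1+|v|)$, and $\ep$ is arbitrary. \done

\end{document}
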